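\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\alldiff}{\texttt{alldifferent}}
\newcommand{\imin}{\mathit{min}^*}

\title{A short correctness proof for filtering linear constraints\\
in presence of the \texttt{alldifferent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of the correctness of
Bankovi\'c's filtering algorithm, which tightens the bounds of the integer
variables of a linear inequality by using the \alldiff{} constraints that
overlap with it. As in the original theorem, the coefficients may have either
sign and the overlaps may be partial. The original proof combines an inductive
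exchange argument with a comparison of the executions of a greedy procedure on
three inputs. We replace both parts by one inequality. It comes from an
explicit formula that puts a price on each value, and it is verified by
comparing two sums term by term. The proof is self-contained and holds for
every way of breaking ties.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A solver for constraint satisfaction problems (CSPs) relies on \emph{filtering
algorithms}, which delete values that cannot occur in a solution. For a linear
constraint $a_1x_1+\ldots+a_nx_n\le c$, the usual method (\cite{SS05}) bounds
each term by giving all the other terms their least possible values. If some of
the variables must also be pairwise distinct, these least values may be
incompatible with each other, and better bounds are available.

Bankovi\'c (\cite{Ban16}) gave an $O(n\log n)$ algorithm that finds such
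bounds. It assigns distinct values to the variables greedily, which yields a
lower bound for the whole sum. A recurrence then tells by how much this bound
should be corrected when any one term is left out. The main theorem of
\cite{Ban16} says that the resulting filtering loses no solutions. Most of its
proof is spent on two auxiliary theorems. The first, on the optimality of the
greedy assignment, is proved by an induction with three exchange arguments. The
second, on the recurrence, is proved by following the executions on three
related inputs, with the help of two similarity relations between their states.
The next example shows a more direct way to justify the same bounds.

\begin{exa}
\label{ex:intro}
Let $x_1,x_2\in\{1,\ldots,9\}$ and $x_3,x_4\in\{2,\ldots,9\}$ be pairwise
distinct, and let
\[
5x_1+2x_2+7x_3+4x_4\le 45 .
\]
Give the values the \emph{prices} $\pi(1)=6$, $\pi(2)=6$, $\pi(3)=2$, and
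$\pi(t)=0$ otherwise. Looking at one variable at a time, we find that
\[
5x_1+\pi(x_1)\ge 11,\quad 2x_2+\pi(x_2)\ge 8,\quad
7x_3+\pi(x_3)\ge 20,\quad 4x_4+\pi(x_4)\ge 14 .
\]
The prices of distinct values add up to at most $14$. So the four inequalities
show that the whole sum is at least $53-14=39$. If we omit the second one, we
get $5x_1+7x_3+4x_4\ge 31$, and hence $x_2\le 7$. Thus a single table of prices
bounds both the whole sum and the sum with any term left out.
\end{exa}

The goal of this paper is to show that a simple formula always provides such
prices, and that the constants on the right-hand sides are precisely the
corrections computed by the algorithm (Lemma~\ref{lem:price}). The main theorem
of \cite{Ban16} then follows by summation (Theorems~\ref{thm:bound}
and~\ref{thm:main}). The argument makes no exchanges and looks only at the
execution that the algorithm actually performs. We also recover the two
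auxiliary theorems, although their full statements are no longer needed. The
algorithm and the statement of its correctness are due to Bankovi\'c, and
pricing the values is the classical idea of duality for assignment problems
(see Section~\ref{sec:related}). Our contribution is the formula for the prices
and the proof that it makes possible.

\section{Background}
\label{sec:background}

A CSP consists of finitely many variables, a finite domain for each of them,
and a set of constraints. Here the domains are nonempty sets of integers, and
$\min(x)$ and $\max(x)$ are the extreme values in the domain of $x$. A
\emph{solution} gives each variable a value from its domain so that all the
constraints hold. Problems with the same solutions are \emph{equivalent}.

An \alldiff{} constraint requires its variables to have pairwise distinct
values. A \emph{linear constraint} has the form $e\le c$, where
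$e\equiv a_1x_1+\ldots+a_nx_n$, the $a_i$ are nonzero integers and $c$ is an
integer. This includes $e\ge c$, which can be written as $-e\le -c$. We write
$e_{x_i}$ for $e$ without the term $a_ix_i$.

\section{Linear constraints and \texttt{alldifferent}}
\label{sec:main}

In this section we first restate the algorithm of \cite{Ban16}, leaving out the
data structures, and then prove that it is correct.

\subsection{The filtering algorithm}
\label{subsec:algorithm}

\subsubsection{Simple case}

Suppose that all $a_i>0$ and that all the variables of $e$ must be pairwise
distinct. Put $m_i=\min(x_i)$, and number the variables so that
$m_1\le\ldots\le m_n$. The \emph{greedy procedure} hands out, in turn, the
values
\[
t_1=m_1,\qquad t_j=\max(t_{j-1}+1,\,m_j)\quad(j=2,\ldots,n).
\]
The \emph{candidates} for $t_j$ are the still unassigned variables whose
minimums are at most $t_j$. There is at least one, since one of
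$x_1,\ldots,x_j$ is still unassigned. A candidate $x_i$ with the greatest
coefficient receives the value $d_i=t_j$. If there are other candidates, $p(i)$
is the index of one with the greatest coefficient among them. Otherwise $p(i)$
is undefined. In \cite{Ban16} ties are broken by a fixed order of the
variables, but we allow any choice.

The \emph{improved minimum} is $\imin(e)=\sum_i a_id_i$, and the
\emph{corrections} are given by
\begin{equation}
\label{eq:rec}
c_i=\begin{cases}
a_id_i & \text{if $p(i)$ is undefined,}\\
(a_i-a_{p(i)})\,d_i+c_{p(i)} & \text{otherwise.}
\end{cases}
\end{equation}
As $d_{p(i)}>d_i$, these equations determine the $c_i$ uniquely, in the order
of decreasing $d_i$. This is the computation of \cite[Algorithms~2
and~3]{Ban16}, indexed by variables rather than by steps.

\subsubsection{General case}

In general, the variables of $e$ are partitioned into \emph{groups}. In each
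group the coefficients have the same sign, and each group either is a singleton
or lies within one \alldiff{} constraint. A particular partition is chosen in
\cite[Algorithm~4]{Ban16}, but the choice does not matter to us.

Each group is processed as in the simple case. In a group with negative
coefficients, each term is first written as $(-a_i)(-x_i)$, and $-x_i$ is
treated as a variable with minimum $-\max(x_i)$. (In \cite{Ban16} the same
computation is described as a descending pass from the maximums, followed by a
change of signs.) Now $\imin(e)$ denotes the sum of the improved minimums of
the groups, and $c_i$ is the correction of $x_i$ within its group. If
$\imin(e)>c$, the algorithm returns \emph{false}. Otherwise it imposes the
bounds
\begin{equation}
\label{eq:bounds}
x_i\le\left\lfloor\frac{c-\imin(e)+c_i}{a_i}\right\rfloor\ \text{ if }a_i>0,
\qquad
x_i\ge\left\lceil\frac{c-\imin(e)+c_i}{a_i}\right\rceil\ \text{ if }a_i<0 .
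\end{equation}
These are the bounds of the procedure \texttt{calculateBoundsImprovedGen}
(\cite[Algorithm~5]{Ban16}). There the numerator is written as the difference
of $c-(\imin(e)-\imin(e^k))$ and $\imin(e^k)-c_i$, where $e^k$ is the part of
$e$ formed by the group of $x_i$.

\subsection{Algorithm correctness}
\label{subsec:correctness}

Until Theorem~\ref{thm:main} we work in the simple case. We say that $x_i$
\emph{waits} at an integer $t$ if $m_i\le t<d_i$. Let $w_t$ be the greatest
coefficient of a variable that waits at $t$, or $0$ if none does. We need two
observations about the greedy procedure.

\begin{description}
\item[Property 1.] \emph{We have $w_{d_i}=a_{p(i)}\le a_i$ if $p(i)$ is
defined, and $w_{d_i}=0$ otherwise.} Indeed, the variables that wait at $d_i$
are exactly the candidates for $d_i$ other than $x_i$.

\item[Property 2.] \emph{If the value $t$ is not handed out, then $w_t=0$.}
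Indeed, let $j$ variables have values below $t$. If $j=n$, none waits.
Otherwise the procedure jumps over $t$, so $m_{j+1}=t_{j+1}>t$. Then at most
$j$ variables have minimums at most $t$, and these must be the $j$ variables
with values below $t$.
\end{description}

\noindent We define the \emph{price} of an integer $t$ by
\begin{equation}
\label{eq:price}
\pi(t)=\sum_{s\ge t}\min(w_t,w_{t+1},\ldots,w_s).
\end{equation}
Only finitely many terms are nonzero. Clearly $\pi(t)\ge0$, and $\pi(t)=0$
whenever $w_t=0$. For instance, in Example~\ref{ex:intro} we have
$(d_1,\ldots,d_4)=(1,4,2,3)$ and $(w_1,\ldots,w_4)=(2,4,2,0)$, so that
$\pi(1)=2+2+2$, $\pi(2)=4+2$ and $\pi(3)=2$.

The following lemma is the core of the proof.

\begin{lem}
\label{lem:price}
In the simple case, $c_i\le a_it+\pi(t)$ for every $i$ and every integer
$t\ge m_i$, with equality for $t=d_i$.
\end{lem}

\begin{proof}
Define $u_i$ by the first line below, and compare it with the second:
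\begin{align*}
u_i&=a_im_i+\sum_{s\ge m_i}\min(a_i,w_{m_i},\ldots,w_s),\\
a_it+\pi(t)&=a_im_i+\sum_{m_i\le s<t}a_i+\sum_{s\ge t}\min(w_t,\ldots,w_s).
\end{align*}
For each $s$, the term in the second line is obtained from the term in the
first by dropping some arguments of the minimum. Hence $u_i\le a_it+\pi(t)$.

Equality holds if $t\le d_i$ and $w_t\le a_i$. For then $x_i$ waits at every
$r$ with $m_i\le r<t$, so $w_r\ge a_i\ge w_t$, and each dropped argument is at
least as large as one that is kept. By Property~1, this applies at $t=d_i$ both
to $x_i$ and, when $p(i)$ is defined, to $x_{p(i)}$, which waits at $d_i$. Thus
\[
u_i=a_id_i+\pi(d_i)\qquad\text{and}\qquad u_{p(i)}=a_{p(i)}d_i+\pi(d_i).
\]
Subtracting, we get $u_i=(a_i-a_{p(i)})d_i+u_{p(i)}$. When $p(i)$ is undefined,
$w_{d_i}=0$, and the first equation reads $u_i=a_id_i$. So the $u_i$ satisfy
\eqref{eq:rec}, and therefore $u_i=c_i$.
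\end{proof}

For $I\subseteq\{1,\ldots,n\}$, call a tuple $(y_i)_{i\in I}$ \emph{admissible}
if its entries are pairwise distinct integers with $y_i\ge m_i$. We now add up
the inequalities of the lemma, as in Example~\ref{ex:intro}.

\begin{thm}
\label{thm:bound}
In the simple case, every admissible tuple $(y_i)_{i\in I}$ satisfies
\begin{equation}
\label{eq:main}
\sum_{i\in I}a_iy_i\ \ge\ \imin(e)-\sum_{i\notin I}c_i .
\end{equation}
\end{thm}

\begin{proof}
Let $\Pi$ be the sum of all the prices. By Property~2,
$\Pi=\sum_{i=1}^n\pi(d_i)$. Since the $y_i$ are distinct and the prices are
nonnegative, $\sum_{i\in I}\pi(y_i)\le\Pi$. So Lemma~\ref{lem:price} gives
\[
\sum_{i\in I}c_i\le\sum_{i\in I}a_iy_i+\Pi
\qquad\text{and}\qquad
\sum_{i=1}^nc_i=\imin(e)+\Pi .
\]
Subtracting the equality from the inequality gives \eqref{eq:main}.
\end{proof}

The next theorem and the remark after it are not used in the correctness proof.
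They show that the two auxiliary theorems of \cite{Ban16} follow as well.

\begin{thm}
\label{thm:exact}
In the simple case, the least value of $e$ on admissible tuples is $\imin(e)$,
and the least value of $e_{x_i}$ is $\imin(e)-c_i$.
\end{thm}

\begin{proof}
Both numbers are lower bounds by Theorem~\ref{thm:bound}, and the first is
attained at $(d_1,\ldots,d_n)$. For the second, follow the chain $i_0=i$,
$i_1=p(i_0)$, \ldots, $i_r$, until $p(i_r)$ is undefined. Delete $x_i$, and for
each $k<r$ move $x_{i_{k+1}}$ to the value $d_{i_k}$, for which it was a
candidate. The new tuple is admissible, and the old sum minus the new sum is
$\sum_{k<r}(a_{i_k}-a_{i_{k+1}})d_{i_k}+a_{i_r}d_{i_r}$, which is $c_i$ by
\eqref{eq:rec}.
\end{proof}

\begin{rem}
When ties are broken by a fixed order, \cite{Ban16} also shows that the tuple
$y$ just built is the very tuple $d'$ that the greedy procedure returns for
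$e_{x_i}$. To see this, apply Theorem~\ref{thm:exact} to $e$ and to $e_{x_i}$,
obtaining $\sum_{l\ne i}a_l(y_l-d'_l)=0$. The proofs above are valid for
positive real coefficients, and $y$ and $d'$ depend on the coefficients only
through the resulting order of priority. So the identity holds on the nonempty
open set of positive vectors $(a_1,\ldots,a_n)$ that induce this order without
ties. This forces $y=d'$.
\end{rem}

\noindent We finish with the main theorem of \cite{Ban16}.

\begin{thm}
\label{thm:main}
Let a CSP $P$ contain a linear constraint $e\le c$, with coefficients of either
sign, and any number of \alldiff{} constraints, overlapping with $e$ in any
way. If the algorithm of Section~\ref{subsec:algorithm} returns \emph{false},
then $P$ has no solution. Otherwise, deleting the values that violate
\eqref{eq:bounds} yields a problem equivalent to $P$.
\end{thm}

\begin{proof}
Take any solution of $P$, and let $y_i$ be the value of $x_i$ in it. The values
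in a group with positive coefficients form an admissible tuple. So do the
negated values in a group with negative coefficients, and
$(-a_i)(-y_i)=a_iy_i$. Adding the inequalities of Theorem~\ref{thm:bound} over
the groups, we see that \eqref{eq:main} holds for the whole expression $e$ and
every $I\subseteq\{1,\ldots,n\}$.

With $I=\{1,\ldots,n\}$ we get $\imin(e)\le\sum_ia_iy_i\le c$, so the algorithm
does not return \emph{false}. With $I=\{1,\ldots,n\}\setminus\{i\}$ we get
\[
a_iy_i\ \le\ c-\sum_{l\ne i}a_ly_l\ \le\ c-\imin(e)+c_i ,
\]
so the integer $y_i$ satisfies \eqref{eq:bounds}. Thus every solution survives
the filtering, and deleting values creates no new solutions.
\end{proof}

\section{Related work}
\label{sec:related}

The closest work is \cite{Ban16}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to us. Other algorithms for such combinations of
constraints have different scopes. R\'egin (\cite{Reg02}) uses network flows to
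enforce arc consistency on the global cardinality constraint with costs, which
can express a linear inequality together with one \alldiff{} on the same
variables. Beldiceanu et al.\ (\cite{BCPR12}) enforce bound consistency on this
conjunction in $O(n\log n)$ time when all the coefficients are $1$. The
algorithm studied here does not in general enforce either kind of consistency
on the conjunction.

The simple case is also a scheduling problem. The variables are jobs of unit
length with release dates $m_i$ and weights $a_i$, and the optimality of the
greedy procedure is a classical fact in that setting (see \cite{GQSSW02} for a
more general result). Angelopoulos, Lucarelli and Nguyen
(\cite[Section~3]{ALN15}) prove its continuous analogue by duality, and this is
the argument nearest to ours. Their dual variables play the roles of our $c_i$
and $\pi(t)$, and they link a job to the next pending job by an equation of the
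same shape as \eqref{eq:rec}. They update these variables by two procedures at
each arrival of a job, and prove by induction that the required inequalities
are preserved, separately for future and for past times. Formula
\eqref{eq:price} gives the final prices directly, so we have no invariant to
maintain. Moreover, the optimality of the schedule does not by itself justify
the corrections, whereas Lemma~\ref{lem:price} handles both at once.

The reason to expect that one set of prices will serve for all the corrections
comes from economics. Demange (\cite{Dem82}) and Leonard (\cite{Leo83}) showed
that the marginal contributions of the agents on one side of an assignment
problem are part of an optimal dual solution. For priority queues, Dolan
(\cite{Dol78}) proposed charging each user for the delay imposed on the others,
and by Theorem~\ref{thm:exact} our $\pi(d_i)=c_i-a_id_i$ is a charge of this
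kind. In constraint programming, filtering by dual solutions of a relaxation is
the method of Focacci, Lodi and Milano (\cite{FLM99}). We take the point of
view from these works, but use none of their results.

\section{Conclusions}
\label{sec:conclusions}

We proved the correctness of Bankovi\'c's filtering algorithm, in its full
generality, from one lemma about prices. The price of a value is a sum of
running minimums of the greatest waiting coefficient. With this choice, the
inequality we need says only that a minimum cannot decrease when some of its
arguments are dropped, and two cases of equality give the recurrence used by
the algorithm. The lower bound for the whole expression and the bounds for all
its variables then come from the same summation.

\begin{thebibliography}{GQSSW02}

\bibitem[ALN15]{ALN15}
S.~Angelopoulos, G.~Lucarelli, and Nguyen Kim Thang.
Primal-dual and dual-fitting analysis of online scheduling algorithms for
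generalized flow-time problems. arXiv:1502.03946, 2015.

\bibitem[Ban16]{Ban16}
M.~Bankovi\'c.
Solving finite-domain linear constraints in presence of the \alldiff.
\emph{Logical Methods in Computer Science}, 12(3:5):1--28, 2016.
arXiv:1607.02466.

\bibitem[BCPR12]{BCPR12}
N.~Beldiceanu, M.~Carlsson, T.~Petit, and J.-C. R\'egin.
An $O(n\log n)$ bound consistency algorithm for the conjunction of an
alldifferent and an inequality between a sum of variables and a constant, and
its generalization. In \emph{Proceedings of ECAI}, 2012.

\bibitem[Dem82]{Dem82}
G.~Demange.
Strategyproofness in the assignment market game.
Working paper, Laboratoire d'\'Econom\'etrie de l'\'Ecole Polytechnique, 1982.

\bibitem[Dol78]{Dol78}
R.~J. Dolan.
Incentive mechanisms for priority queuing problems.
\emph{Bell Journal of Economics}, 9(2):421--436, 1978.

\bibitem[FLM99]{FLM99}
F.~Focacci, A.~Lodi, and M.~Milano.
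Cost-based domain filtering. In \emph{Proceedings of CP}, 1999.

\bibitem[GQSSW02]{GQSSW02}
M.~X. Goemans, M.~Queyranne, A.~S. Schulz, M.~Skutella, and Y.~Wang.
Single machine scheduling with release dates.
\emph{SIAM Journal on Discrete Mathematics}, 15(2):165--192, 2002.

\bibitem[Leo83]{Leo83}
H.~B. Leonard.
Elicitation of honest preferences for the assignment of individuals to
positions. \emph{Journal of Political Economy}, 91(3):461--479, 1983.

\bibitem[R\'eg02]{Reg02}
J.-C. R\'egin.
Cost-based arc consistency for global cardinality constraints.
\emph{Constraints}, 7:387--405, 2002.

\bibitem[SS05]{SS05}
C.~Schulte and P.~J. Stuckey.
When do bounds and domain propagation lead to the same search space?
\emph{ACM Transactions on Programming Languages and Systems},
27(3):388--425, 2005.

\end{thebibliography}

\end{document}
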